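# How Many Reasoning Steps Can a Prompt Leave Out? A Sharp Horizon for In-Context Learning from Erroneous Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

When the examples in a prompt contain reasoning errors, Chain-of-Thought (CoT) needs the correct output of each step to be the most probable one. In-context learning (ICL), which hides the intermediate steps, needs this of the final answer. Existing guarantees assume the latter property. We determine when it holds for compositions of $K$ permutations of $M$ patterns, with errors drawn from a confusion matrix. It holds for all tasks only under uniform errors, apart from one exceptional family at $M=4$. For random tasks and a doubly stochastic confusion matrix with constant diagonal, ICL accuracy drops from one to zero at $K=\log M/\log(1+\chi)$, where $\chi$ measures the distance from uniform errors. Past this horizon, no attention weights let a one-layer Transformer answer correctly, even from infinitely many examples. Errors that favor some patterns give a shorter sharp horizon, and patterns of unequal difficulty can give a horizon that does not grow with $M$. In the doubly stochastic, constant-diagonal case we also find the prompt lengths needed by CoT and ICL, up to logarithmic factors.

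## 1 Introduction

CoT prompting (Wei et al., 2022) shows a model examples together with their intermediate steps, while ICL shows only inputs and answers. Li et al. (2025) compare the two for a one-layer Transformer whose examples may be wrong. In their analysis, attention concentrates on the examples that match the query, so the model takes a vote. CoT votes once per step, on a row of a step-wise transition matrix $A_k$. ICL votes once, on a row of $B=A_1\cdots A_K$.

The two procedures can disagree, because taking the largest entry of a row does not commute with matrix multiplication. Li et al. exhibit a $2\times2$ example, and impose agreement as their Condition 1 for ICL. Wang, Dong and Lei (2026) make the same assumption under the name local-global consistency. Neither work says whether it is common or rare, or how it depends on the number of steps. We therefore ask:

<p align="center"><i>Given the kind of errors that the examples make, how long can a task be before its intermediate steps must be shown?</i></p>

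### 1.1 Major Contributions

1. **A classification of the errors that never make CoT necessary.** For every $M$, we find all confusion matrices under which Condition 1 holds for all tasks (Theorem 1).

2. **Sharp horizons for ICL on random tasks.** Theorem 2 gives the threshold for doubly stochastic errors with constant accuracy. It covers sparse matrices, dense matrices and arbitrarily small perturbations of uniform errors, and its negative half holds for all attention weights. Theorem 3 shows how the horizon shrinks when either hypothesis is dropped.

3. **A three-phase comparison of CoT and ICL.** With upper and lower bounds, we show that as the task grows, ICL first needs as many examples as CoT, then polynomially more, and finally fails with any number (Theorem 4).

### 1.2 Related Works

**CoT with erroneous examples.** The closest works are Li et al. (2025) and Wang, Dong and Lei (2026). Both treat the margin of $B$ as given and bound the ICL prompt length by its inverse square. We determine the sign and size of this margin, and obtain a smaller prompt length with a nearly matching lower bound. Our CoT upper bound uses the same coverage argument as the latter paper. Bay and Yearick (2026) observe that voting over sampled answers is limited by how often the modal answer is correct. We compute that frequency in the present model.

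**Permuted Markov chains.** Bordenave, Caputo and Salez (2016), Chatterjee and Diaconis (2020), and Ben-Hamou and Peres (2021) study when chains built from permutations become close to stationary. Our question concerns the position of the largest entry, which can remain correct long after mixing. The distinction between one dominant trajectory and a sum over trajectories is familiar from differential cryptanalysis (Lai, Massey and Murphy, 1991). Our tracking of power sums is modeled on the additive martingales of branching random walks (Biggins, 1977).

**Symmetric noise models.** Toner and Storkey (2024) characterize uniform label noise by a different, one-step property. Sumner, Fernández-Sánchez and Jarvis (2012) use representations of the symmetric group to study multiplicatively closed Markov models. The proof of Theorem 1 uses the same kind of decomposition.

## 2 Problem Formulation

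### 2.1 Tasks and Erroneous Examples

A task is a composition $f=f_K\circ\cdots\circ f_1$ of permutations of $[M]$. For the query $x$, the correct steps are $z_0=x$ and $z_k=f_k(z_{k-1})$.

Errors are described by a row-stochastic **confusion matrix** $N$: an output that should be $i$ is written as $j$ with probability $N_{ij}$. An example $(y_0,\dots,y_K)$ is thus a Markov chain with transition matrices

$$A_k(i,j)=N(f_k(i),j),\qquad B=A_1\cdots A_K. \tag{1}$$

A prompt contains $l$ independent examples. Their inputs have law $\nu=\alpha\delta_x+(1-\alpha)\mathrm{Unif}[M]$, for a fixed $\alpha\in(0,1)$.

**Condition 1** (Li et al., 2025)**.** The condition holds at $x$ if $f(x)$ is the unique maximizer of $B(x,\cdot)$. It holds for a task if it holds at every $x$.

### 2.2 Chain-of-Thought Inference

We use the model of Li et al., without additive noise on the tokens. Patterns are orthonormal vectors $\mu_j$. Positional encodings $c_k$ are orthonormal, and orthogonal to all $(\mu_j;0)$ and $(0;\mu_j)$. Step $k$ of an example is the column $(\mu_{y_{k-1}};\mu_{y_k})+c_k$. A query with input $i$ at step $k$ is $(\mu_i;0)+c_k$.

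A column $\mathbf p$ has logit $\mathbf p^\top W\mathbf p_{query}$. The model averages the lower halves of the columns with softmax weights and returns the nearest pattern. Ties are always broken uniformly at random.

Let $W$ be $\omega$ times the projection onto the span of the $(\mu_j;0)$ and the $c_k$. Columns with the query's input and step have logit $2\omega$, and all others have logit at most $\omega$. If $e^\omega$ exceeds the number of columns, the model returns the most frequent output among the matching columns, whenever this is unique. We call this rule the **vote**. It is the attention pattern that Li et al. attribute to training, but none of our proofs uses their training analysis.

CoT votes $K$ times, passing each output to the next step.

### 2.3 In-Context Learning Inference

In ICL, each example supplies the single column $(\mu_{y_0};\mu_{y_K})+c_1$. Zero-padding does not affect the output. Let $\mathrm{Acc}(l)$ be the probability that the vote returns $f(x)$. We allow $l=\infty$, meaning that frequencies are replaced by probabilities.

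For a general $W$, the logit has the form $a(y_0)+b(y_K)$. At $l=\infty$ the model therefore returns

$$\arg\max_j\; e^{b(j)}(uB)_j,\qquad\text{where } u_i\propto\nu(i)e^{a(i)}\text{ and }\textstyle\sum_iu_i=1. \tag{2}$$

Let $\mathrm{Acc}_W$ be its accuracy. The weights may depend on $N$, $K$ and $x$, but not on the unseen task.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Uniform errors are atypical.** Under uniform errors, enough final answers solve a task of any length. For $M\ne4$, every other confusion matrix defeats ICL on some task.

**P2. The error rate does not determine the horizon.** At one fixed error rate, the horizon can be bounded, logarithmic in $M$, or infinite, depending on where the errors go.

**P3. The most probable answer can stay correct after mixing.** There is a range of $K$ in which the final answer is almost uniformly distributed and its mode is still right. In this range ICL works, but needs polynomially more examples than CoT.

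### 3.2 The Formulation of Errors and Random Tasks

Except in Theorem 1, the $f_k$ are independent uniform permutations and $M\to\infty$. Probabilities include the randomness of the task, and $N$, $K$ and $l$ may depend on $M$. We write w.h.p. for "with probability tending to one", and assume the following.

**Condition 2.** For constants $p_0,\rho\in(0,1)$ and $L_0\ge1$, we have $N_{ii}\ge p_0$ and $N_{ij}\le(1-\rho)N_{ii}$ for $j\ne i$. Every column sum is at most $L_0$.

Here $\rho$ is the primacy of Li et al. Call $N$ **even** if all its diagonal entries equal some $p$, and **balanced** if all its column sums equal one. Let $J$ be the matrix with all entries $1/M$. For even $N$, define

$$\lambda=\frac{Mp-1}{M-1},\qquad U=\lambda I+(1-\lambda)J,\qquad \Delta=\frac{N-U}{\lambda},\qquad \chi=\frac{\|\Delta\|_F^2}{M-1}. \tag{3}$$

Thus $U$ describes uniform errors with the same accuracy as $N$. The two relevant lengths are

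$$K_*=\frac{\log M}{\log(1+\chi)},\qquad K_\circ=\frac{\log M}{\log(1/\lambda)}, \tag{4}$$

with $1/0=\infty$. Appendix A shows that $K_*\ge(1+c)K_\circ$ for a constant $c>0$.

### 3.3 ICL on All Tasks

**Theorem 1.** *Let $M\ge2$ and let $N$ be any stochastic matrix. Condition 1 holds for all tasks of all lengths if and only if one of the following holds.*

1. *$N=\lambda I+(1-\lambda)J$ for some $\lambda\in(0,1]$.*
2. *$M=4$, $N$ is positive definite, and $N_{ij}$ depends only on $i\oplus j$ when the patterns are identified with $\mathbb Z_2^2$.*

The exceptional matrices belong to the family known in phylogenetics as the Kimura three-parameter model.

### 3.4 The Horizon of ICL on Random Tasks

**Theorem 2.** *Let $N$ be even and balanced, and fix $\delta\in(0,1)$.*

- *Case A. If $K\le(1-\delta)K_*$, then Condition 1 holds at $x$ w.h.p., so $\mathrm{Acc}(\infty)\to1$.*
- *Case B. If $K\ge(1+\delta)K_*$, then $\sup_l\mathrm{Acc}(l)\to0$ and $\sup_W\mathrm{Acc}_W\to0$.*

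**Remark 1.** There is no lower bound on $\chi$, and Case B has no upper bound on $K$. Since Case B covers every $W$, it applies however the attention weights are trained.

**Theorem 3.** *Fix $c_0>0$ and $\delta\in(0,1)$. Variances below are over a uniform index in $[M]$.*

- *Case A (biased errors). Suppose $N$ is even and its column sums have variance at least $c_0$. Then $\mathrm{Acc}(\infty)\to1$ if $K\le(1-\delta)K_\circ$, and $\sup_l\mathrm{Acc}(l)\to0$ if $K\ge(1+\delta)K_\circ$.*
- *Case B (unequal difficulty). Suppose $\log N_{ii}$ has variance at least $c_0$, and $\frac1M\sum_{i\ne j}N_{ij}^2\ge c_0$. Then*
$$\lim_{K\to\infty}\limsup_{M\to\infty}\,\sup_l\mathrm{Acc}(l)=0.$$

### 3.5 Prompt Length and Comparison with CoT

**Theorem 4.** *Let $N$ be even and balanced. Put*

$$s=\lambda^K,\qquad l_{CoT}=\frac1{s+1/M},\qquad l_{ICL}=\frac{s+1/M}{s^2}.$$

*There is a constant $C$ for which the following hold.*

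- *Case A. For every $K$, CoT gets all steps right w.h.p. if $l\ge C\,l_{CoT}\log(KM)$. If $l=o(l_{CoT})$, every rule for predicting $f(x)$ from a CoT prompt has accuracy $o(1)$.*
- *Case B. Let $K\le(1-\delta)K_*$ for a fixed $\delta>0$. Then $\mathrm{Acc}(l)\to1$ if $l\ge C\,l_{ICL}\log M$, and $\mathrm{Acc}(l)\to0$ if $l=o(l_{ICL})$.*

**Remark 2.** Let $p$ be bounded away from one and write $K=aK_\circ$. Away from the horizon, and up to logarithmic factors, the required numbers of examples are:

| Task length | CoT | ICL |
|---|---|---|
| $K<K_\circ$ | $M^a$ | $M^a$ |
| $K_\circ<K<K_*$ | $M$ | $M^{2a-1}$ |
| $K>K_*$ | $M$ | no number suffices |

## 4 The Mechanism of the Horizon and the Proof Sketch

### 4.1 Primacy Survives after Centering

Let $\bar B(j)=\frac1M\sum_iB(i,j)$ be the overall frequency of the answer $j$. After subtracting it, the $K$-step matrix keeps the primacy of a single step up to the horizon.

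**Proposition 1.** *Let $N$ be even, and let $K\le(1-\delta)K_*$ for a fixed $\delta>0$. Then*

$$B(x,f(x))-\bar B(f(x))=(1+o_P(1))\lambda^K,$$
$$\max_{j\ne f(x)}|B(x,j)-\bar B(j)|\le(1-\rho+o_P(1))\lambda^K.$$

Balance is not needed here. So under biased errors, subtracting $\bar B$ before voting extends the range of success at $l=\infty$ from $K_\circ$ to $K_*$. This correction is in the spirit of contextual calibration (Zhao et al., 2021).

### 4.2 An Overview of the Proof

After centering, relabeling and dividing by $\lambda$, one step multiplies a vector by a randomly permuted copy of $I+\Delta$. The coordinate of the correct answer stays near one, while the squared norm grows by a factor $1+\chi$ per step. A typical coordinate should then have size $\sqrt{(1+\chi)^K/M}$, which reaches one at $K_*$.

To prove success, we must exclude an atypically large wrong coordinate. Lemma 5 is a Rosenthal-type inequality whose leading factor is close enough to one to be iterated $K_*$ times, however small $\chi$ is. To prove failure, Lemmas 6–8 show that every initial vector spreads out. Wrong answers then have asymptotically independent Gaussian scores, on a scale that also bounds the correct score. Allowing every initial vector and every large set of competitors lets us handle all $W$ in (2).

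## 5 Numerical Illustration

The table evaluates the theorems for five kinds of errors, each with average step accuracy $0.9$. These are asymptotic values, not experiments.

| Errors | Horizon |
|---|---|
| Paired patterns are confused, at rate $0.05$ in half the pairs and $0.15$ in the rest | does not grow with $M$ |
| Errors land uniformly on a fixed half of the patterns | $9.49\log M$ |
| Paired patterns are confused at rate $0.1$ | $81.5\log M$ |
| Errors are uniform within groups of 11 patterns | $810.5\log M$ |
| Errors are uniform over all patterns | $\infty$ |

## 6 Conclusion, Limitations, and Future Works

We have replaced the assumption that the most probable final answer is correct by an exact classification for all tasks and sharp thresholds for random tasks. The negative results for ICL concern voting and one attention layer, not arbitrary decoders. We have not treated the crossovers in which the bias or the differences in difficulty vanish as $M$ grows. The width of the transition at $K_*$ is also open, as is the horizon of tasks that repeat one permutation at every step.

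# APPENDIX

## A Preliminaries

Vectors are rows unless stated otherwise, and $\mathbf 1$ is the all-ones vector. Let $V$ be the space of vectors with zero sum, and let $\Pi=I-J$ be the projection onto it. The norm $\|\cdot\|$ is Euclidean. Positive constants $C,c$ depend only on the fixed parameters. Outside Theorem 1, $M$ is sufficiently large.

**Relabeling.** Write $G^\pi(i,j)=G(\pi i,\pi j)$, and similarly for vectors. Put $\pi_k=f_k\circ\cdots\circ f_1$. The map $(f_k)\mapsto(\pi_k)$ is a bijection, so for a random task the $\pi_k$ are independent and uniform. The chain $\pi_k^{-1}(y_k)$ has transition matrices $N^{\pi_k}$. Hence

$$B(i,f(j))=(N^{\pi_1}\cdots N^{\pi_K})(i,j). \tag{5}$$

**Even matrices.** Put $\theta=1-\rho$. By Condition 2, $\Delta$ has zero diagonal and zero row sums, and $|\Delta_{ij}|\le\theta$. Its rows and columns have $\ell_1$ norm at most $L=2(L_0+1)/p_0$. Thus $\|\Delta\|_{op}\le L$ and $\chi\le2L$.

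Since $\Delta$ is orthogonal to $U$ in the Frobenius inner product,

$$(M-1)\lambda^2(1+\chi)=\|N\|_F^2-1\le Mp-1-M\rho p(1-p).$$

Dividing by $(M-1)\lambda=Mp-1$ gives

$$\lambda(1+\chi)\le1-\rho(1-p). \tag{6}$$

As $\log(1/\lambda)\le C(1-p)$, this proves $K_*\ge(1+c)K_\circ$.

For $v_0\in V$, define

$$v_t=v_{t-1}(I+\Delta^{\pi_t})\in V,\qquad\text{so that}\qquad v_0N^{\pi_1}\cdots N^{\pi_t}=\lambda^tv_t. \tag{7}$$

We also write

$$g_t=(1+\chi)^t,\qquad S_t=\|v_t\|^2/g_t,\qquad q=2\lceil(\log M)^{1/4}\rceil.$$

Note that $\chi t\le C\log g_t$, that $\theta^q\log M\to0$, and that $q^{q^2}=M^{o(1)}$.

**Lemma 1** (Hoeffding, 1951)**.** *Let $a,b\in\mathbb R^n$ have zero sum and let $\sigma$ be a uniform permutation. Then $\sum_ia_ib_{\sigma i}$ has mean zero and variance $\|a\|^2\|b\|^2/(n-1)$. Divided by its standard deviation, it converges in law to $\mathcal N(0,1)$ whenever*
$$\sqrt n\,\frac{\|a\|_\infty\|b\|_\infty}{\|a\|\,\|b\|}\to0.$$

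For an array $X$ on $[n]^r$ and a partition $P$ of $[r]$, let $X^P$ be the sum of $X$ over tuples that are constant on the blocks of $P$. Let $X_P$ be the sum over those tuples that also take distinct values on distinct blocks. Write $Q\ge P$ if $Q$ is coarser than or equal to $P$, and $(n)_k=n(n-1)\cdots(n-k+1)$. The next two lemmas are standard.

**Lemma 2.** *For $r\le n$ and a uniform permutation $\sigma$,*

$$\mathbb E\sum_{\mathbf i}X(\mathbf i)Y(\sigma\mathbf i)=\sum_P\frac{X_PY_P}{(n)_{|P|}},\qquad X_P=\sum_{Q\ge P}\kappa(P,Q)X^Q,$$

*where $\kappa(P,P)=1$ and $\sum_Q|\kappa(P,Q)|\le r!$.*

**Lemma 3.** *Suppose each of $l$ independent examples votes for $j$ with probability $P_j$, and otherwise abstains. Let $n_j$ be the counts.*

*(a) If $P_j<P_i$, then $\Pr(n_j\ge n_i)\le\exp(-l(P_i-P_j)^2/(4P_i))$.*

*(b) If $r$ labels $j\ne i$ have $P_j\ge P_i$, then $i$ wins with probability at most $1/(r+1)$.*

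In the remaining lemmas $N$ is even and $\pi$ is uniform.

**Lemma 4.** *Let $u,v\in V$.*

*(a) $\mathbb E\Delta^\pi=0$ and $\mathbb E\|v(I+\Delta^\pi)\|^2\le(1+\chi)\|v\|^2$. The same holds for $\Delta^\top$.*

*(b) If $N$ is balanced, then $\langle u(I+\Delta^\pi),v(I+\Delta^\pi)\rangle$ has mean $(1+\chi)\langle u,v\rangle$ and variance at most*
$$C\chi\Big(\sum_iu_i^2v_i^2+\frac{\|u\|^2\|v\|^2}M\Big).$$

*(c) If $N$ is balanced, then*
$$\mathbb E(v\Delta^\pi v^\top)^2\le\frac{C\chi\|v\|^4}M,\qquad \mathbb E\big[(v\Delta^\pi)(x)^2\big]\le\frac{\chi\|v\|^2}{M-2}.$$

**Lemma 5.** *For $v\in V$,*

$$\mathbb E\|v(I+\Delta^\pi)\|_q^q\le(1+3\theta^{q-2}\chi)\|v\|_q^q+\chi M^{3/2}\big(\|v\|^2/M\big)^{q/2}.$$

**Lemma 6.** *Let $\|v_0\|\le1$ and $g_k\le M^3$. Let $\tau$ be the first $t$ with $S_t>\log^2M$. Then $\Pr(\tau<\infty)\le\log^{-2}M$, and*

$$\mathbb E\|v_{k\wedge\tau}\|_q^q\le(1+C\theta^q\log M)\|v_0\|_q^q+M^2(g_k/M)^{q/2}. \tag{8}$$

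*With probability at least $1-2\log^{-2}M$,*

$$\|v_k\|_q\le2\|v_0\|_q+2M^{2/q}\sqrt{g_k/M}. \tag{9}$$

**Lemma 7.** *Let $N$ be balanced. For each $\eta>0$ there is $\epsilon>0$ such that, for large $M$, we have $\Pr(S_k<\epsilon)\le\eta$ for every unit $v_0\in V$ and every $k$ with $g_k\le M^3$.*

For balanced $N$, put $R_m=\Pi(I+\Delta^{\pi_1})\cdots(I+\Delta^{\pi_m})$. Row $j$ of $R_m$ is the process (7) started at $e_j\Pi$. The matrix $N^\top$ also satisfies our hypotheses, with the same $\chi$, and $\Pi$ commutes with every $\Delta^\pi$. So Lemmas 4–7 apply to the columns of $R_m$ as well.

**Lemma 8.** *Let $N$ be balanced. There is a constant $\epsilon_0>0$ such that, if $g_m\le M^{\epsilon_0}$, the inner product of two given distinct columns of $R_m$ is $o_P(g_m)$.*

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Call a matrix *peaked* if each diagonal entry is a maximum of its row, and *strictly peaked* if it is the unique maximum. By (5), the property in question is that all products of conjugates $N^\pi$ are strictly peaked. Assume this, and assume $N\ne I$.

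**Step 1: $N$ is balanced.** The convex cone $\mathcal C$ generated by these products is closed under multiplication and consists of peaked matrices. It contains the average $U=\lambda I+(1-\lambda)J$ of the conjugates of $N$, and $0<\lambda<1$.

The matrix $(N+U)/2$ is positive, so its powers converge to a matrix whose rows all equal its stationary law. The limit is peaked, so this law is uniform. Hence $N$ is balanced.

**Step 2: exponentials.** Put $\Delta=(N-U)/\lambda$, which has zero trace and zero row and column sums. Let $\mathcal L$ be the span of its conjugates.

Multiplication by $\Pi$ commutes with the elements of $\mathcal C$ and subtracts a constant from their entries. So the closure $\mathcal C'$ of $\mathcal C\Pi$ is also a multiplicatively closed convex cone of peaked matrices. It contains $\Pi$ and every $\Pi+\Delta^\pi$.

Since $\sum_\pi\Delta^\pi=0$, every $X\in\mathcal L$ is a nonnegative combination of the $\Delta^\pi$. Therefore $\Pi+X/n\in\mathcal C'$ for large $n$, and

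$$\Pi e^X=\lim_n(\Pi+X/n)^n\in\mathcal C'.$$

Suppose $X\in\mathcal L$ is symmetric and its largest eigenvalue on $V$ is simple, with eigenvector $u$. Rescaling $\Pi e^{tX}$ and letting $t\to\infty$ shows that $u^\top u\in\mathcal C'$.

**Step 3: the possibilities for $\mathcal L$.** If $M=2$, then $\Delta=0$. For $M\ge3$, the traceless operators on $V$ split under conjugation into three spaces:

- $\mathcal L_1=\{\Pi\,\mathrm{diag}(d)\,\Pi:d\in V\}$;
- $\mathcal L_2$, the symmetric matrices with zero diagonal and zero row sums;
- $\mathcal L_3$, the antisymmetric matrices with zero row sums.

These are the pairwise non-isomorphic irreducible representations with shapes $(M-1,1)$, $(M-2,2)$ and $(M-2,1,1)$, except that $\mathcal L_2=0$ when $M=3$ (Fulton and Harris, 1991, Chapter 4). So $\mathcal L$ is a sum of some of them.

If $\mathcal L_3\subseteq\mathcal L$, then $\mathcal C'$ contains a rotation of $V$ taking $e_1\Pi$ to $e_2\Pi$. Its first row is $e_2\Pi$, so it is not peaked.

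If $\mathcal L_1\subseteq\mathcal L$, take $u=e_1\Pi$ and $u'=e_2\Pi$. Since $u^\top u-\Pi/M\in\mathcal L_1$, Step 2 gives $u^\top u\in\mathcal C'$, and likewise $u'^\top u'\in\mathcal C'$. Their product has third row $u'/M^2$, so it is not peaked.

If $\mathcal L_2\subseteq\mathcal L$ and $M\ge5$, take $u=(1,1,-1,-1,0,\dots)$ and $w=(1,-1,1,-1,0,\dots)$. Since $u^\top u-w^\top w\in\mathcal L_2$, we get $u^\top u\in\mathcal C'$. By symmetry $u'^\top u'\in\mathcal C'$ for $u'=(0,1,-1,-1,1,0,\dots)$. Their product has first row $3u'$, so it is not peaked.

Thus either $N=U$, or $M=4$ and $\Delta\in\mathcal L_2$. In the latter case $N_{ij}$ depends only on $i\oplus j$.

**Step 4: the remaining matrices.** Uniform errors have the property, because $U^K=\lambda^KI+(1-\lambda^K)J$.

Now let $N_{ij}=w(i\oplus j)$, with nontrivial Fourier coefficients $\lambda_1,\lambda_2,\lambda_3$. Every permutation of $\mathbb Z_2^2$ is affine, so the conjugates of $N$ are the matrices of this form with the coefficients permuted arbitrarily. Multiplying matrices multiplies coefficients.

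The differences $w(0)-w(h)$ for $h\ne0$ are the three numbers $(\lambda_a+\lambda_b)/2$ with $a\ne b$. If all coefficients are positive, every product is therefore strictly peaked. Otherwise, if $N$ is strictly peaked, we may assume $\lambda_3\le0<\lambda_1,\lambda_2$. Some product then has coefficients $(\lambda_1^2,\lambda_2\lambda_3,\lambda_2\lambda_3)$ and is not strictly peaked. ∎

### B.2 Proof of Theorem 2

Case A follows from Proposition 1, proved in B.5, since $\bar B\equiv1/M$. For Case B we prove the following.

**Claim.** *Fix $\gamma>0$ and an integer $r$. Let $u$ be a deterministic probability vector, and $T$ a deterministic set of at least $\gamma M$ labels. Then w.h.p. at least $r$ labels $j\in T\setminus\{f(x)\}$ satisfy $(uB)_j\ge(uB)_{f(x)}$.*

Taking $u=e_x$ and using Lemma 3(b) gives $\sup_l\mathrm{Acc}(l)\to0$. For a general $W$, take $u$ from (2), and let $T$ consist of $\lceil\gamma M\rceil$ labels with the largest values of $b$. The label $f(x)$ is uniform, and if it is outside $T$, each label from the claim scores at least as much as it does. Hence $\mathrm{Acc}_W\le\gamma+1/(r+1)+o(1)$ along every sequence of weights. Since $\gamma$ and $r$ are arbitrary, Case B follows.

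It remains to prove the claim. With $v_0=u\Pi$, equations (5) and (7) give $(uB)_{f(j)}=1/M+\lambda^Kv_K(j)$. Put

$$\epsilon_1=\tfrac12\min(\epsilon_0,\delta),\qquad k=\lceil K_*\rceil,\qquad m=\lfloor\epsilon_1K_*\rfloor.$$

Then $g_k\asymp M$ and $g_m\asymp M^{\epsilon_1}$. Also $K\ge k+m$, because $K_*\to\infty$.

**Step 1: the vector spreads out.** Condition on the first $K-k-m$ permutations. If the resulting vector is zero, then $uB$ is uniform and the claim holds. Otherwise rescale it to unit norm and run $k$ more steps, obtaining $v$. By (9) and Lemma 7, w.h.p. $\|v\|_\infty\le CM^{2/q}$ and $\|v\|^2\ge M/\log M$.

Condition on such a $v$. Rescaling the whole process once more, we may assume

$$\|v\|=1,\qquad\|v\|_\infty\le M^{-1/2+o(1)}.$$

**Step 2: the correct score.** Put $\varsigma^2=g_m/(M-1)$. During the last $m$ steps, the coordinate at $x$ is a martingale. By Lemma 4(a,c),

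$$\mathbb E\,v_K(x)^2\le v(x)^2+\sum_{t<m}\frac{\chi g_t}{M-2}\le2\varsigma^2. \tag{10}$$

**Step 3: the competing scores.** Write the last $m$ permutations as $\pi_t=\pi_t'\circ\sigma$, where $\sigma$ and the $\pi_t'$ are independent and uniform. Let $w_j\in V$ be the columns of the matrix $R_m$ built from the $\pi_t'$. The coordinate of $v_K$ belonging to the label $\pi_K'(j)$ is

$$Z_j=\sum_iv(i)\,w_j(\sigma i).$$

Fix $h$. Choose distinct $j_1,\dots,j_h$ uniformly from $(\pi_K')^{-1}T$, independently of $\sigma$. If each given column fails some property with probability at most $\eta$, then column $j_a$ fails it with probability at most $\eta/\gamma$, by counting the failing columns. For pairs of columns the corresponding bound is $2\eta/\gamma^2$.

By (9) and Lemmas 7 and 8, it follows that:

- $\|w_{j_a}\|_\infty\le3$ w.h.p.;
- $\|w_{j_a}\|^2/g_m$ is bounded away from zero in probability;
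- $\langle w_{j_a},w_{j_b}\rangle=o_P(g_m)$ for $a\ne b$.

Thus the unit vectors $\hat w_a=w_{j_a}/\|w_{j_a}\|$ are asymptotically orthonormal, and $\sqrt M\|v\|_\infty\|\hat w_a\|_\infty\to0$ in probability.

Condition on everything except $\sigma$, and apply Lemma 1 to each fixed linear combination of the $\hat w_a$. By the Cramér–Wold theorem, the conditional law of

$$\big(\sqrt{M-1}\,Z_{j_a}/\|w_{j_a}\|\big)_{a\le h}$$

converges to $\mathcal N(0,I_h)$ in probability.

**Step 4: comparison.** Fix $\eta>0$. Choose $\epsilon$, independent of $h$, such that $\Pr(\|w_{j_a}\|^2<\epsilon g_m)\le\eta$. By Markov's inequality, with probability at least $1-2\eta$ there are at least $h/2$ indices with $\|w_{j_a}\|^2\ge\epsilon g_m$.

For each such index, $Z_{j_a}>\varsigma\sqrt{2/\eta}$ whenever its normalized score exceeds $\sqrt{2/(\eta\epsilon)}$. In the limit these events are independent, with a positive probability that does not depend on $h$. For large $h$, at least $r$ of them occur except with probability $\eta+o(1)$.

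Finally, (10) gives $v_K(x)\le\varsigma\sqrt{2/\eta}$ except with probability $\eta$. The claim therefore fails with probability at most $4\eta+o(1)$, and $\eta$ is arbitrary. ∎

### B.3 Proof of Theorem 3

**Case A.** Let $\beta=\mathbf 1N-\mathbf 1\in V$. Then $\|\beta\|_\infty\le L_0$ and $\|\beta\|^2\ge c_0M$. The off-diagonal column sums lie in $[0,L_0]$ and have mean $1-p$, so $c_0\le L_0(1-p)$. Hence $\lambda\le1-c$ and $K_\circ\asymp\log M$.

*Success.* Let $K\le(1-\delta)K_\circ$. Telescoping gives

$$\mathbf 1N^{\pi_1}\cdots N^{\pi_K}-\mathbf 1=\sum_{k=1}^K\lambda^{K-k}\beta^{\pi_k}\prod_{t=k+1}^K(I+\Delta^{\pi_t}).$$

Apply (9) to each term, after rescaling by $\|\beta\|$. By (6), each has sup norm at most $CM^{2/q}$, except with probability $2\log^{-2}M$. A union bound shows that w.h.p.

$$\max_j|\bar B(j)-1/M|\le M^{-1+o(1)}=o(\lambda^K).$$

Since $K_\circ\le K_*$, Proposition 1 now gives Condition 1 at $x$ w.h.p.

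*Failure.* Let $k=\lceil(1+\delta)K_\circ\rceil\le K$. Let $X_j$ be the column sums of $\Gamma=N^{\pi_{K-k+1}}\cdots N^{\pi_K}$, and let $u$ be row $x$ of the product of the earlier factors. By (6) and (9), applied to $u\Pi$, w.h.p.

$$\max_j|M(u\Gamma)_j-X_j|\le2M\lambda^k+2M^{2/q}\sqrt{M\lambda^k}=o(1).$$

The $X_j$ are exchangeable. Put $\psi(\epsilon)=\limsup_M\Pr(|X_1-X_2|\le\epsilon)$. It suffices to show that $\psi(0+)=0$. Indeed, the rank of $(u\Gamma)_x$ among any $h$ fixed coordinates including $x$ is then asymptotically uniform. Fewer than $r$ labels beat the correct one with probability at most $r/h+o(1)$, and Lemma 3(b) applies.

Reveal the factors of $\Gamma$ from the right, and define

$$d_t=N^{\pi_{K-t+1}}\cdots N^{\pi_K}(e_1-e_2)^\top,\qquad D_t=\mathbf 1d_t,\qquad w_t=\|\Pi d_t\|.$$

Then $D_k=X_1-X_2$ and $D_{t+1}-D_t=\beta^{\pi_{K-t}}\Pi d_t$. Condition on the first $t$ revealed factors. By Lemma 1, this increment has mean zero and variance of order $w_t^2$. Its fourth moment is at most $Cw_t^4$ by Lemma 2, because

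$$|(\beta^{\otimes4})_P|\le L_0^4(M)_{|P|},\qquad|((\Pi d_t)^{\otimes4})_P|\le24w_t^4.$$

By Hölder's inequality, its mean absolute value is at least $cw_t$.

Since $\Pi N^\pi d_t=\lambda\Pi(I+\Delta^\pi)\Pi d_t$, Lemma 4(a) and (6) show that each step multiplies the expectation of $w_t^2$ by at most $\lambda$. So $Y=D_k-D_t$ satisfies, conditionally,

$$\mathbb EY=0,\qquad\mathbb EY^2\le Cw_t^2,\qquad\mathbb E|Y|\ge\mathbb E|D_{t+1}-D_t|\ge cw_t.$$

Apply the Paley–Zygmund inequality to the positive and negative parts of $Y$. Each of the events $Y\ge c'w_t$ and $Y\le-c'w_t$ has conditional probability at least $c'$, for a constant $c'>0$. Whatever the sign of $D_t$, we get $|D_k|\ge c'w_t$ with conditional probability at least $c'$.

For fixed $t$, the product of $t$ factors has diagonal entries at least $p_0^t$, and off-diagonal entries of mean at most $1/(M-1)$. Thus $d_t(1)-d_t(2)\ge2p_0^t-o_P(1)$, and $w_t\ge p_0^t$ w.h.p. For $\eta>0$ and $\epsilon<\min(\eta,c'p_0^t)$, we obtain

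$$\begin{aligned}\Pr(|D_k|\le\epsilon)&\le(1-c')\Pr(|D_t|\le2\eta)+\Pr(|Y|>\eta)+o(1)\\&\le(1-c')\Pr(|D_k|\le3\eta)+2\Pr(|Y|>\eta)+o(1).\end{aligned}$$

Chebyshev's inequality gives $\psi(0+)\le(1-c')\psi(3\eta)+C(1-c)^t/\eta^2$. Letting $t\to\infty$ and then $\eta\to0$ proves $\psi(0+)=0$.

**Case B.** Since $\sum_{j\ne i}N_{ij}^2\le\max_{j\ne i}N_{ij}$, at least a fraction $c_0/2$ of the rows $i$ have an entry $N_{i,\phi(i)}\ge c_0/2$ with $\phi(i)\ne i$. Say that step $t$ *branches* if $\pi_tx$ is such a row. In that case $\pi_t^{-1}\phi(\pi_tx)$ is uniform on $[M]\setminus\{x\}$.

Fix $h$ and $\eta$. Choose $t_0$ so that, with probability at least $1-\eta$, at least $h$ of the first $t_0$ steps branch. The first $h$ resulting states $j_1,\dots,j_h$ are distinct w.h.p. Condition on them, put $j_0=x$, and for fixed $K>t_0$ define

$$\Gamma=N^{\pi_1}\cdots N^{\pi_K},\qquad H_a=\sum_{t_0<t\le K}\log N(\pi_tj_a,\pi_tj_a).$$

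For $a\ge1$, the trajectory that moves from $x$ to $j_a$ once and otherwise stays put gives

$$\Gamma(x,j_a)\ge\tfrac12c_0\,p_0^{t_0}e^{H_a}.$$

Every nonconstant trajectory from $x$ to $x$ jumps into $x$ at some step. These trajectories have expected total probability at most $K/(M-1)$. Since $e^{H_0}\ge p_0^K$, w.h.p. $\Gamma(x,x)\le2e^{H_0}$. So $j_a$ beats $x$ whenever $H_a-H_0>\Lambda:=\log(4/(c_0p_0^{t_0}))$.

As $M\to\infty$, the vector $(H_0,\dots,H_h)$ is within $o(1)$ in total variation of $h+1$ independent copies of one sum. That sum has $K-t_0$ i.i.d. bounded terms of variance at least $c_0$. By the Berry–Esseen theorem, all pairwise gaps exceed $\Lambda$ except with probability $Ch^2(1+\Lambda)/\sqrt{K-t_0}+o(1)$.

By symmetry, fewer than $r$ states beat $x$ with probability at most

$$\eta+\frac r{h+1}+\frac{Ch^2(1+\Lambda)}{\sqrt{K-t_0}}+o(1).$$

Apply Lemma 3(b). Let $M\to\infty$, then $K\to\infty$, then $\eta\to0$ and $h\to\infty$, and finally $r\to\infty$. ∎

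### B.4 Proof of Theorem 4

**Case A.** Since the $A_k$ preserve the uniform law, for every task and every $k\le K$,

$$\Pr(y_{k-1}=z_{k-1}\mid f)\ge\alpha p^{k-1}+\frac{1-\alpha}M\ge c(s+1/M).$$

By primacy and Lemma 3(a), a given wrong label ties or beats $z_k$ in the vote on input $z_{k-1}$ with probability at most $e^{-cl/l_{CoT}}$. A union bound over $KM$ pairs proves the upper bound.

Conversely, $\mathbb EN^\pi=U$, so averaging over tasks gives

$$\Pr(y_{K-1}=z_{K-1})=(\nu U^{K-1})(x)\le C/l_{CoT}.$$

If $l=o(l_{CoT})$, then w.h.p. no example is at $z_{K-1}$ after $K-1$ steps. Condition on the prompt, on $f_1,\dots,f_{K-1}$, and on the values of $f_K$ at the visited states. Then $f_K(z_{K-1})$ is uniform on at least $M-l$ values. Since $l=o(M)$, every rule has accuracy $o(1)$.

**Case B.** Fix a task satisfying the estimates of Proposition 1. An example votes for $j$ with probability $\nu(x)B(x,j)$. For the correct label this is at most $2(s+1/M)$, and it exceeds every other value by at least $\alpha\rho s/2$. Lemma 3(a) bounds the error by $Me^{-cl/l_{ICL}}$.

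Now let $l=o(l_{ICL})$. By passing to subsequences, it suffices to treat two cases.

If $s\ge1/M$, then $lB(x,f(x))=o(1)$. The correct label receives no vote w.h.p., and is then chosen with probability at most $1/M$.

If $s<1/M$, then $lMs^2\to0$. Fix $h$ labels including $f(x)$, and merge all other labels into one cell. Every entry of $B(x,\cdot)$ is within $2s$ of $1/M$. So the law of one example's vote has chi-square divergence $O(hMs^2)$ from the law obtained with a uniform row.

The divergence for $l$ examples is at most $(1+O(hMs^2))^l-1=o(1)$. The $h$ counts are therefore within $o(1)$ in total variation of exchangeable counts. Hence $f(x)$ wins with probability at most $1/h+o(1)$, and $h$ is arbitrary. ∎

### B.5 Proof of Proposition 1

Take $v_0=e_x\Pi$, so that $B(x,f(j))-\bar B(f(j))=\lambda^Kv_K(j)$. We have $\|v_0\|_q^q\le v_0(x)^q+M^{1-q}$ and $g_K/M\le M^{-\delta}$. Since $M^{1-q}+M^{2-\delta q/2}\le\theta^q$, inequality (8) gives

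$$\mathbb E\|v_{K\wedge\tau}\|_q^q\le v_0(x)^q+C\theta^q\log M.$$

The process $v_{t\wedge\tau}(x)$ is a martingale and $q$ is even, so $\mathbb Ev_{K\wedge\tau}(x)^q\ge v_0(x)^q$. Subtracting,

$$\mathbb E\sum_{j\ne x}v_{K\wedge\tau}(j)^q\le C\theta^q\log M.$$

By Markov's inequality and the bound on $\Pr(\tau<\infty)$, w.h.p.

$$\max_{j\ne x}|v_K(j)|\le\theta(\log M)^{2/q}=\theta+o(1).$$

Finally, $v_{K\wedge\tau}(x)$ has mean $1-1/M$ and $q$-th moment at most $1+o(1)$. Its second moment is then at most $1+o(1)$, so it tends to one in probability. ∎

## C Proof of Lemmas

### C.1 Proof of Lemmas 2 and 3

If a tuple has equality pattern $P$, its image under $\sigma$ is uniform on the $(n)_{|P|}$ tuples with that pattern. This gives the first identity of Lemma 2. The second is Möbius inversion of $X^P=\sum_{Q\ge P}X_Q$. If $Q$ merges groups of $k_1,k_2,\dots$ blocks of $P$, then $|\kappa(P,Q)|=\prod_a(k_a-1)!$. These numbers sum to $|P|!$, by counting permutations according to their cycles.

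For Lemma 3(a), minimizing $\mathbb Ee^{t(n_j-n_i)}$ over $t\ge0$ gives $(1-(\sqrt{P_i}-\sqrt{P_j})^2)^l$, which is at most the stated bound.

For Lemma 3(b), let $P_j\ge P_i$. Exchanging the two counts in an outcome with $n_i\ge n_j$ does not decrease its probability. So $j$ wins at least as often as $i$. ∎

### C.2 Proof of Lemma 4

For any matrix $G$, the average of $G^\pi$ is a combination of $I$ and $J$. It vanishes if the trace and the total sum of $G$ vanish, and it acts on $V$ as the scalar $\mathrm{tr}(\Pi G)/(M-1)$. Taking $G=\Delta$, $\Delta\Delta^\top$ and $\Delta^\top\Delta$ proves (a).

Now suppose $G$ has zero trace and zero row and column sums. We claim that

$$\mathbb E(uG^\pi v^\top)^2\le\frac1M\sum_iG_{ii}^2\sum_iu_i^2v_i^2+\frac C{M^2}\|G\|_F^2\|u\|^2\|v\|^2. \tag{11}$$

Apply Lemma 2 with $X=u\otimes v\otimes u\otimes v$ and $Y=G\otimes G$. Both $X^Q$ and $Y^Q$ vanish if $Q$ has a singleton block. For the four remaining partitions, $|X^Q|\le\|u\|^2\|v\|^2$. The corresponding values of $Y^Q$ are $(\mathrm{tr}\,G)^2=0$, $\|G\|_F^2$, $\mathrm{tr}(G^2)$ and $\sum_iG_{ii}^2$, each at most $\|G\|_F^2$ in absolute value. The one-block partition $P$ gives the first term of (11). All other partitions have $(M)_{|P|}\ge M^2/2$, and give the second.

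For (b), take $G=\Delta+\Delta^\top+\Delta\Delta^\top-\chi\Pi$. It has zero trace and zero row and column sums. Subtracting $\chi\Pi$ is an orthogonal projection, so $\|G\|_F^2\le(2+L)^2M\chi$. The inner product in (b) equals $(1+\chi)\langle u,v\rangle+uG^\pi v^\top$, and (11) applies.

The first bound of (c) is (11) with $G=\Delta$. For the second, condition on $\pi x=j$. Column $j$ of $\Delta$ has zero sum off the diagonal, so we may center $v$ on the remaining $M-1$ coordinates. Lemma 1 bounds the second moment by $\|\Delta_{\cdot j}\|^2\|v\|^2/(M-2)$. Averaging over $j$ completes the proof. ∎

### C.3 Proof of Lemma 5

In this proof $D$ denotes a quantity of the form $q^{Cq}$, where $C$ may change from line to line. Put $n=M-1$ and $m_k=\frac1M\sum_i|v_i|^k$, and normalize so that $m_2=1$.

By Hölder's inequality, $m_q\ge1$ and $m_k\le m_q^{(k-2)_+/(q-2)}$ for $k\le q$. Hence, for two or more positive integers $k_a$ with sum $q$,

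$$\prod_am_{k_a}\le m_q^{1-1/(q-2)}. \tag{12}$$

With $\sigma=\pi^{-1}$,

$$\|v(I+\Delta^\pi)\|_q^q=\sum_j\Big(v_{\sigma j}+\sum_{i\ne j}\Delta_{ij}v_{\sigma i}\Big)^q.$$

Fix $j$, and let $a=(\Delta_{ij})_{i\ne j}$ and $b_j=\sum_ia_i$. Condition on $\sigma j=t$, and define the zero-sum vector $w=(v_i+v_t/n)_{i\ne t}$. The $j$-th summand is

$$\big((1-b_j/n)v_t+Y\big)^q,\qquad Y=\sum_{i\ne j}a_iw_{\sigma i},\qquad\mathbb EY=0.$$

For $2\le k\le q$ we have $\|w\|_k\le(1+n^{-1/2})\|v\|_k$, and so $\sum_i|w_i|^k\le2nm_k$.

For $2\le r\le q$, Lemma 2 gives

$$\mathbb EY^r=\sum_{P\le Q}\frac{(a^{\otimes r})_P\,\kappa(P,Q)}{(n)_{|P|}}\prod_{H\in Q}\sum_iw_i^{|H|}.$$

Only partitions $Q$ without singletons contribute, and there are at most $D$ terms. The term $(P,Q)$ has absolute value at most

$$D\,|(a^{\otimes r})_P|\,n^{|Q|-|P|}\prod_{H\in Q}m_{|H|}.$$

If $P$ has a block of size at least two, then $|(a^{\otimes r})_P|\le L^r\|a\|^2$. If $P$ consists of singletons, then $|(a^{\otimes r})_P|\le\|a\|_1^r\le L^rn\|a\|^2$, while $n^{|Q|-|P|}\le n^{-r/2}$.

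Now expand the $q$-th power binomially and average over $t$. The term $\mathbb EY^r$ acquires a factor of at most $Dm_{q-r}$, and this factor is exactly one when $r=q$. The terms with $r\ge2$ are of three kinds.

1. If $r=q$ and $P=Q$ has one block, the term is $\frac1n\sum_ia_i^q\sum_iw_i^q\le2\theta^{q-2}\|a\|^2m_q$.
2. If $r=q$, $Q$ has one block and $P\ne Q$, the terms total at most $D\|a\|^2m_q/n$.
3. Otherwise $r<q$ or $|Q|\ge2$. By (12), these terms total at most $D\|a\|^2m_q^{1-1/(q-2)}$.

The term $r=1$ vanishes. Since $|b_j|\le L$ and $b_j^2\le n\|a\|^2$, the term $r=0$ is

$$(1-b_j/n)^qm_q\le\big(1-qb_j/n+q^2\|a\|^2/n\big)m_q.$$

Sum over $j$. The $b_j$ sum to zero and the squared column norms sum to $n\chi$. Therefore

$$\mathbb E\|v(I+\Delta^\pi)\|_q^q\le Mm_q+M\chi\Big[(2\theta^{q-2}+D/n)m_q+Dm_q^{1-1/(q-2)}\Big].$$

For large $M$ we have $D/n\le\theta^{q-2}/2$. Distinguishing whether $m_q^{1/(q-2)}$ exceeds $2D\theta^{2-q}$ gives

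$$Dm_q^{1-1/(q-2)}\le\tfrac12\theta^{q-2}m_q+D(2D\theta^{2-q})^{q-3}.$$

The last term is $q^{O(q^2)}\le\sqrt M$. This proves the lemma. ∎

### C.4 Proof of Lemma 6

By Lemma 4(a), $S_t$ is a nonnegative supermartingale with $S_0\le1$. The maximal inequality gives the bound on $\Pr(\tau<\infty)$.

For $t<k\wedge\tau$ we have $\|v_t\|^2\le g_k\log^2M$. Lemma 5 therefore gives, for $t<k$,

$$\mathbb E\|v_{(t+1)\wedge\tau}\|_q^q\le(1+3\theta^{q-2}\chi)\,\mathbb E\|v_{t\wedge\tau}\|_q^q+\chi M^{3/2}(\log M)^q(g_k/M)^{q/2}.$$

Iterating proves (8), because $\chi k\le C\log M$, $\theta^q\log M\to0$ and $(\log M)^q=M^{o(1)}$. By Markov's inequality, $\|v_{k\wedge\tau}\|_q$ exceeds the right side of (9) with probability at most $2^{1-q}\le\log^{-2}M$. ∎

### C.5 Proof of Lemma 7

The case $\chi=0$ is immediate, so let $\chi>0$. All estimates below are uniform in $v_0$ and $k$.

**Step 1: a variance bound.** By Lemma 4(b), $S_t$ is a martingale with mean one. Its increment from $t$ to $t+1$ has conditional variance at most $C\chi g_t^{-1}\|v_t\|_q^2S_t$.

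Put $A=\mathbb ES_{k\wedge\tau}^2$, which is finite and bounds $\mathbb ES_{t\wedge\tau}^2$ for $t\le k$. By Cauchy–Schwarz and (8),

$$A-1\le C\sqrt A\sum_{t<k}\frac\chi{g_t}\Big(\|v_0\|_q^2+M^{4/q}\frac{g_t}M\Big)\le C\sqrt A\,\big(\|v_0\|_q^2+o(1)\big).$$

Since $\|v_0\|_q\le1$, this gives $A\le C$. The Paley–Zygmund and Chebyshev inequalities then give, for a constant $c_1>0$,

$$\Pr(S_k\ge\tfrac12)\ge c_1,\qquad\Pr(S_k<\tfrac12)\le C\|v_0\|_q^2+o(1). \tag{13}$$

**Step 2: the norm does not fall much.** We have $\|v_t\|^2\ge(1+\xi_t)\|v_{t-1}\|^2$, where

$$\xi_t=2v_{t-1}\Delta^{\pi_t}v_{t-1}^\top/\|v_{t-1}\|^2,$$

and $\xi_t=0$ if $v_{t-1}=0$. By Lemma 4(a,c), the $\xi_t$ are martingale differences with $\mathbb E\sum_{t\le k}\xi_t^2\le C\chi k/M=o(1)$.

By the Markov and Doob inequalities, w.h.p. $\sum_{t\le k}\xi_t^2\le1/4$ and all partial sums of the $\xi_t$ are at least $-1/4$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, w.h.p.

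$$\|v_t\|^2\ge\tfrac12\quad\text{for all }t\le k. \tag{14}$$

**Step 3: repeated attempts.** Fix $\zeta\in(0,1)$ and an integer $h$. Call $v$ *flat* if $\|v\|_q\le\zeta\|v\|$. Let $b$ be the least integer with $g_b\ge18/\zeta^2$, so that $g_b\le C/\zeta^2$.

Start from any unit vector. By (9) and (13), with probability at least $c_1/2$ we have both $\|v_b\|\ge3/\zeta$ and $\|v_b\|_q\le3$, so that $v_b$ is flat. By the Markov property, one of $v_b,v_{2b},\dots,v_{hb}$ is flat except with probability $(1-c_1/2)^h$.

If $k<hb$, then (14) gives $S_k\ge1/(2g_b^h)$. Otherwise restart at the first such flat time $t_1\le hb$. The second bound of (13), together with (14), gives

$$\|v_k\|^2\ge\tfrac12g_{k-t_1}\|v_{t_1}\|^2\ge\frac{g_k}{4g_b^h},$$

except with total probability $(1-c_1/2)^h+C\zeta^2+o(1)$. Choose $\zeta$ and $h$ to make this less than $\eta$, and take $\epsilon=\frac14(\zeta^2/C)^h$. ∎

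### C.6 Proof of Lemma 8

By transposition and symmetry, it suffices to treat rows $1$ and $2$. Lemma 4(b) gives $\mathbb ES_{t+1}^2\le(1+C\chi)\mathbb ES_t^2$. If $\epsilon_0$ is small enough, then for $t\le m$ every row or column $w$ of $R_t$ satisfies

$$\mathbb E\|w\|^4\le g_t^2e^{C\chi t}\le g_t^2\sqrt M.$$

The law of $R_t$ is invariant under conjugation by permutations. Averaging over pairs of distinct rows therefore gives

$$\mathbb E\sum_iR_t(1,i)^2R_t(2,i)^2\le\frac1{M(M-1)}\sum_i\mathbb E\|R_t(\cdot,i)\|^4\le\frac{2g_t^2}{\sqrt M}.$$

By Lemma 4(b), $X_t=\langle R_t(1,\cdot),R_t(2,\cdot)\rangle/g_t$ is a martingale with $X_0=-1/M$. By the two displays, each increment has second moment at most $C\chi/\sqrt M$. Hence

$$\mathbb EX_m^2\le M^{-2}+\frac{C\chi m}{\sqrt M}=o(1).\qquad∎$$
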